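\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{E}}

\title{Lower Bounds for Column-Sparse Eigenvector Problems\\ under Restricted Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-sparse leading eigenvector can be recovered with squared error $O(\delta^2)$ if every $2k\times 2k$ principal submatrix of the perturbation has norm at most $\delta$ times the eigengap. We show that this guarantee does not extend to many sparse eigenvectors with different supports, whatever algorithm is used. For $m$ orthonormal $k$-sparse eigenvectors in dimension at least $mk$, the optimal worst-case squared subspace error is of order $m\delta$, rather than $m\delta^2$, once $\delta\le 1/8$ and both $m$ and $k$ exceed a quasi-polynomial function of $1/\delta$. For large $m\le k$, we also show that the bound $O(m\delta^2)$, which holds when submatrices of order $2mk$ are controlled, fails when only those of order $m^{1-\epsilon}k$ are controlled. The examples have clustered leading eigenvalues and are built from the non-rigidity of Hadamard matrices. They limit how far the perturbation analysis of the Truncated Orthogonal Iteration can be improved.
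\end{abstract}

\section{Introduction}
Sparse principal component analysis often calls for several loading vectors, each involving its own small set of variables. A deterministic model for this task is the following. An unknown positive semidefinite matrix $\bar A\in\R^{p\times p}$ has eigengap $g=\lambda_m-\lambda_{m+1}>0$, and its $m$ leading eigenvectors can be chosen as the columns of a matrix
\begin{equation}\label{eq:model}
P\in\mathcal V_k:=\{Q\in\R^{p\times m}: Q^TQ=I_m,\ \|q_i\|_0\le k \text{ for each column } q_i\}.
\end{equation}
We observe a positive semidefinite matrix $A=\bar A+E$ and wish to recover the span of $P$. The benchmark estimator, which is NP-hard to compute, is
\begin{equation}\label{eq:estimator}
\hat Q\in\argmax_{Q\in\mathcal V_k}\Tr(Q^TAQ).
\end{equation}

Sparsity is useful because it lets us replace $\|E\|_2$ by a smaller quantity. Two candidates are the one-sided and two-sided restricted norms
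\begin{equation}\label{eq:norms}
\rho(E,s)=\max_{\|x\|=1,\ \|x\|_0\le s}\|Ex\|,\qquad
\eta(E,s)=\max_{\|x\|=1,\ \|x\|_0\le s}|x^TEx|.
\end{equation}
They can be very different. For a symmetric matrix with independent standard Gaussian entries on and above the diagonal, $\rho(E,1)$ is already of the same order $\sqrt p$ as $\|E\|_2$, whereas $\eta(E,s)=O(\sqrt{s\log p})$ with high probability.

For $m=1$, Yuan and Zhang~\cite{YZ} proved that the Truncated Power Method, with a suitable start and a fixed relative gap, reaches squared error $O(\eta(E,s)^2)$ with $s=O(k)$. Liu and Aravkin~\cite{LA} introduced the Truncated Orthogonal Iteration to handle $m>1$, clustered eigenvalues and unrelated supports. In their bound on the squared error, the perturbation contributes a term of order $m\rho(E,K)$, where $\rho(E,K)$ is a block version of $\rho(E,k)$. This term is weaker than the single-vector result in two ways: its norm is one-sided, and that norm appears to the first power. A full extension of~\cite{YZ} would have the term $m\,\eta(E,O(k))^2$. We ask whether any method can achieve this.

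Earlier work suggests that it might be possible. If the eigenvectors share a support of size $k$, such a bound follows from the variational $\sin\Theta$ theorem of Vu and Lei~\cite{VL}. For different supports, they pass to the union of the supports, which replaces $k$ by $mk$, and they conjectured that this loss is avoidable for sampling noise. Recent counterexamples in sparse PCA~\cite{KSTZ,IP} concern particular algorithms, and do not address what $A$ determines about $P$.

{\bf Contributions.}
We show that either weakness can be removed alone, but that they cannot be removed together. Let $p\ge mk$ and $\eta(E,s)\le\delta g$. A short argument bounds the squared error of~\eqref{eq:estimator} both by $4m\rho(E,k)^2/g^2$ and, for $s\ge k$, by $2m\delta$. Our main result, Theorem~\ref{thm:main}, is the matching lower bound $m\delta/128$ for every estimator. It holds for $s\le Lk$ with any fixed $L$, when $\delta\le1/8$ and $m,k$ exceed a quasi-polynomial in $1/\delta$. For small $\delta$, polynomially large $m,k$ already force the error $m\delta^{1+\epsilon}$ (Theorem~\ref{thm:poly}). Finally, for large $m\le k$, a bound $O(m\delta^2)$ valid for all $\delta$ needs $s\ge m^{1-o(1)}k$ (Theorem~\ref{thm:order}). In that range, passing to the union of the supports is therefore nearly optimal. We know of no earlier lower bound in this model that exceeds the order $m\delta^2$.

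\vspace{0.2cm}
\textbf{Notation:} We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle X,Y\rangle=\Tr(X^TY)$. A vector $x$ has Euclidean norm $\|x\|$ and $\|x\|_0$ nonzero entries, and $x_F$ is its restriction to an index set $F$. The eigenvalues of $\bar A$ are $\lambda_1\ge\dots\ge\lambda_p$. Semicolons denote vertical stacking. We write $h$ for the binary entropy function, so that $\sum_{i\le\alpha\ell}\binom{\ell}{i}\le 2^{h(\alpha)\ell}$ for $0<\alpha\le 1/2$. Throughout, $p\ge mk$ and $p>m$.

\section{Methodology}\label{sec:method}
We look for $P_+,P_-\in\mathcal V_k$ such that $P_+P_+^T-P_-P_-^T$ has large Frobenius norm while all its small principal submatrices have small spectral norm. The difficulty is that this difference is a signed sum of only $2m$ sparse rank-one matrices. We need those terms to cancel almost completely and leave a remainder that is spread out. The following objects produce this cancellation.

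\begin{definition}\label{def:spread}
A matrix $B$ with $n$ columns is \emph{$(n,a,b,R)$-spreading} if each column has at most $a$ nonzeros and there is a subspace $\mathcal K\subseteq\R^n$ of dimension at least $n/2$ such that
\begin{equation}\label{eq:spread}
B^TBy=Ry,\qquad \|(By)_F\|^2\le 2\|y\|^2\qquad\text{for all } y\in\mathcal K,\ |F|\le b .
\end{equation}
\end{definition}

Thus $B$ has sparse columns, yet for $y\in\mathcal K$ no $b$ coordinates carry more than a fraction $2/R$ of $\|By\|^2$. The construction has three steps:
\begin{enumerate}
\item Find a sparse matrix that agrees with a Hadamard matrix on a subspace of small codimension.
\item Stack $R$ mutually incoherent copies of it to obtain a spreading matrix $B$.
\item Complete a small multiple of $B$ to an orthonormal matrix in two ways, as in Algorithm~\ref{alg:pair}.
\end{enumerate}
The resulting error is of order $Rm\delta^2$, provided that $\delta\le 1/(2\|B\|_2)$. To reach the order $m\delta$ we must therefore arrange $\|B\|_2=O(R)$.

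\begin{algorithm}[H]
\caption{Two sparse bases from a spreading matrix}\label{alg:pair}
\begin{algorithmic}
\STATE Input: an $(n,a,b,R)$-spreading matrix $B$ with its subspace $\mathcal K$
\STATE Output: matrices $P_+$ and $P_-$ with $n$ orthonormal columns
\STATE Parameters: a cardinality $k\ge 2a$ and a scale $0<\sigma<1/\|B\|_2$
\STATE Set $j=\lfloor k/(2a)\rfloor$ and $\tilde B=j^{-1/2}[B;\dots;B]$, with $j$ copies of $B$.
\STATE Choose orthonormal bases $X$ of $\mathcal K$ and $Y$ of $\mathcal K^\perp$.
\STATE Compute $T=(I-\sigma^2B^TB)^{1/2}$.
\STATE Return $P_\pm=[\pm X^TT;\ Y^TT;\ \sigma\tilde B]$.
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}
In this section we determine the optimal error for large $m$ and $k$ when $s$ is a fixed multiple of $k$.

\subsection{Preliminaries}
For $p\times m$ matrices $P,Q$ with orthonormal columns, let $\Theta(P,Q)$ be the diagonal matrix of canonical angles between their spans. We use the identities~\cite{SS}
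\begin{align}
\|\sin\Theta(P,Q)\|_F&=\|(I-PP^T)Q\|_F=\tfrac1{\sqrt2}\|PP^T-QQ^T\|_F,\label{eq:sinF}\\
\|\sin\Theta(P,Q)\|_2&=\|PP^T-QQ^T\|_2.\label{eq:sin2}
\end{align}
Note that $\eta(E,s)$ is the largest spectral norm of a principal submatrix of $E$ of order at most $s$.

\begin{definition}
An \emph{$(s,\delta)$-instance} is a pair of positive semidefinite matrices $(\bar A,A)$ such that $g>0$, the leading eigenvectors $P$ of $\bar A$ satisfy~\eqref{eq:model}, and $\eta(A-\bar A,s)\le\delta g$. The optimal error is
\[
\Risk(m,k,s,\delta)=\inf_{Q(\cdot)}\ \sup_{(\bar A,A)}\ \mathbb E\,\|\sin\Theta(P,Q(A))\|_F^2 .
\]
The supremum is over $(s,\delta)$-instances. The infimum is over all maps, possibly randomized, that return a $p\times m$ matrix with orthonormal columns. They need not be efficient or have sparse output. We omit $p$ from the notation because our bounds hold for every $p\ge mk$ with $p>m$.
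\end{definition}

The following upper bounds come from the variational argument of~\cite{VL}. The proof is in the Appendix.

\begin{proposition}\label{prop:upper}
Under~\eqref{eq:model}, every solution of~\eqref{eq:estimator} satisfies
\[
\|\sin\Theta(P,\hat Q)\|_F^2\le m\cdot\min\left\{\frac{2\eta(E,k)}{g},\ \frac{4k\,\eta(E,k)^2}{g^2},\ \frac{4\eta(E,2mk)^2}{g^2},\ \frac{4\rho(E,k)^2}{g^2}\right\}.
\]
\end{proposition}

We also need a theorem of Marcus, Spielman and Srivastava~\cite[Theorem 1.4]{MSS}. Let $\xi_1,\dots,\xi_n$ be independent random vectors, each taking finitely many values. If $\sum_i\mathbb E\,\xi_i\xi_i^T\preceq \kappa_1^2I$ and $\mathbb E\|\xi_i\|^2\le \kappa_2^2$ for all $i$, where $\kappa_1,\kappa_2>0$, then
\begin{equation}\label{eq:mss}
\big\|[\xi_1,\dots,\xi_n]\big\|_2\le \kappa_1+\kappa_2\quad\text{with positive probability.}
\end{equation}
The theorem is stated there for $\sum_i\mathbb E\,\xi_i\xi_i^T=I$. The form above follows by rescaling and appending short deterministic vectors.

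\subsection{The Optimal Error}
Our main result is that the first bound in Proposition~\ref{prop:upper} is sharp.

\begin{theorem}\label{thm:main}
Let $L\ge1$, $0<\delta\le1/8$ and $k\le s\le Lk$. If $\min\{m,k\}\ge (L/\delta^2)^{2\log_2(1/\delta)}$, then
\[
\frac{m\delta}{128}\le\Risk(m,k,s,\delta)\le 2m\delta .
\]
For any prescribed $\gamma\in(0,1)$, the lower bound holds even if it is known that $\lambda_1=\dots=\lambda_m=1$ and $\lambda_{m+1}=\dots=\lambda_p=\gamma$.
\end{theorem}

With an arbitrarily small loss in the exponent, polynomial sizes suffice.

\begin{theorem}\label{thm:poly}
For every $\epsilon\in(0,1)$ and $L\ge1$ there are $C=C(\epsilon)$ and $\delta_0=\delta_0(\epsilon,L)>0$ such that $\Risk(m,k,s,\delta)\ge m\delta^{1+\epsilon}$ whenever $0<\delta\le\delta_0$, $s\le Lk$ and $\min\{m,k\}\ge\delta^{-C}$.
\end{theorem}

\begin{remark}
Some lower bound on $m$ and $k$ is necessary. Proposition~\ref{prop:upper} gives $\Risk\le 4km\delta^2$ for $s\ge k$, so the order $m\delta$ requires $k=\Omega(1/\delta)$. It also gives $\Risk(1,k,2k,\delta)\le4\delta^2$.
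\end{remark}

The proofs rest on three lemmas. Lemma~\ref{lem:pair} turns a spreading matrix into a lower bound, Lemma~\ref{lem:sparse} sparsifies a Hadamard matrix, and Lemma~\ref{lem:stack} stacks the copies while controlling the norm.

\begin{lemma}\label{lem:pair}
Let $B$ be $(n,a,b,R)$-spreading with $0<a\le n$ and $R\ge1$. Suppose that
\begin{equation}\label{eq:conditions}
\min\{m,k\}\ge 2n,\qquad s\le \frac{b}{4a}\,k,\qquad 0<\delta\le\frac1{2\|B\|_2}.
\end{equation}
Then for every $\gamma\in(0,1)$ there are two $(s,\delta)$-instances $(\bar A_\pm,A)$ with the same $A$, where $\bar A_\pm=\gamma I+(1-\gamma)P_\pm P_\pm^T$, $P_\pm\in\mathcal V_k$, and
\begin{equation}\label{eq:distance}
\|\sin\Theta(P_+,P_-)\|_F^2\ge\tfrac12Rm\delta^2,\qquad \|\sin\Theta(P_+,P_-)\|_2^2=2R\delta^2 .
\end{equation}
In particular, $\Risk(m,k,s,\delta)\ge Rm\delta^2/8$.
\end{lemma}

\begin{proof}
We first build $n$ columns. Since $R$ is an eigenvalue of $B^TB$, we have $R\le\|B\|_2^2$. The function $\sigma\sqrt{1-R\sigma^2}$ therefore takes a value of at least $1/(2\|B\|_2)$ at $\sigma=1/(\sqrt2\|B\|_2)$. By continuity there is $0<\sigma\le1/(\sqrt2\|B\|_2)$ with
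\[
\sigma\omega=\delta/\sqrt2,\qquad\text{where }\omega=\sqrt{1-R\sigma^2}.
\]
Run Algorithm~\ref{alg:pair} with this $\sigma$. Since $\tilde B^T\tilde B=B^TB$,
\[
P_\pm^TP_\pm=T(XX^T+YY^T)T+\sigma^2B^TB=I .
\]
Each column of $P_\pm$ has at most $n+ja\le k$ nonzeros. By~\eqref{eq:spread}, $TX=\omega X$, and hence $Y^TT^2X=0$. It follows that
\begin{equation}\label{eq:M}
M:=P_+P_+^T-P_-P_-^T=\sqrt2\,\delta\begin{bmatrix}0&0&(\tilde BX)^T\\0&0&0\\ \tilde BX&0&0\end{bmatrix}.
\end{equation}
As $(\tilde BX)^T\tilde BX=RI$, the nonzero eigenvalues of $M$ are $\pm\sqrt{2R}\,\delta$, each with multiplicity $\dim\mathcal K\ge n/2$.

Next we bound $\eta(M,s)$. Since $k/(2a)\ge1$, we have $j\ge k/(4a)$, and so $s\le jb$. The $jb$ largest squared entries of $\tilde By$ have the same sum as the $b$ largest squared entries of $By$. Thus $\|(\tilde By)_F\|^2\le2\|y\|^2$ for $y\in\mathcal K$ and $|F|\le s$. For a unit vector $x=[x_1;x_2;x_3]$ with at most $s$ nonzeros, partitioned as in~\eqref{eq:M},
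\[
|x^TMx|=2\sqrt2\,\delta\,|x_3^T\tilde BXx_1|\le4\delta\|x_1\|\|x_3\|\le2\delta .
\]

To obtain $m$ columns, take the direct sum of $\lfloor m/n\rfloor\ge m/(2n)$ copies of $P_\pm$ and an identity block for the remaining columns. The new $M$ is a direct sum of copies of~\eqref{eq:M} and a zero block. It still satisfies $\eta(M,s)\le2\delta$, and~\eqref{eq:distance} follows from~\eqref{eq:sinF} and~\eqref{eq:sin2}. The two matrices $P_\pm$ have the same nonzero rows, and there are at most $mk$ of these. Deleting or adding zero rows gives exactly $p$ rows.

Set $A=(\bar A_++\bar A_-)/2$, which is positive semidefinite. Here $g=1-\gamma$ and $A-\bar A_\pm=\mp gM/2$, so both pairs are $(s,\delta)$-instances. For every $Q$ with orthonormal columns, the triangle inequality gives
\[
\|\sin\Theta(P_+,Q)\|_F^2+\|\sin\Theta(P_-,Q)\|_F^2\ge\tfrac12\|\sin\Theta(P_+,P_-)\|_F^2\ge\tfrac14Rm\delta^2 .
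\]
Taking $Q=Q(A)$ and then expectations proves the last claim.
\end{proof}

We now construct $B$. Let $G\ge2$ be a power of two, and let $H$ be the $G\times G$ Kronecker power of $\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. Then $H$ is symmetric, $H^2=I$ and $\Tr H=0$. For $\ell\ge1$, put
\[
N=G^\ell,\qquad U=H^{\otimes\ell}.
\]
The matrix $U$ is orthogonal with entries $\pm N^{-1/2}$, and we index its rows and columns by words in $\{1,\dots,G\}^\ell$. The next lemma adapts the interpolation idea of Alman and Williams~\cite{AW}. We interpolate the eigenvalues of $U$ instead of its entries, which gives the spectral norm of the sparse matrix exactly.

\begin{lemma}\label{lem:sparse}
Let $W=\{z_0,\dots,z_0+w\}$ be a proper subset of $\{0,\dots,\ell\}$, and define
\begin{equation}\label{eq:f}
\nu=\sum_{z\in\{0,\dots,\ell\}\setminus W}\binom{\ell}{z},\qquad f(z)=(-1)^{z_0}\sum_{i=0}^w(-2)^i\binom{z-z_0}{i}.
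\end{equation}
There are a symmetric matrix $S$ and an orthogonal projector $\Pi$, both of order $N$, such that:
\begin{enumerate}
\item[(a)] $Sy=Uy$ and $S^2y=y$ for all $y\in\ker\Pi$;
\item[(b)] $\rank\Pi=\nu2^{-\ell}N$;
\item[(c)] $S_{xx'}=0$ if the words $x,x'$ differ in more than $w$ positions;
\item[(d)] $\|S\|_2=\max_{z\in\{0,\dots,\ell\}}|f(z)|$, and $\|Se_x\|^2\le1+\|S\|_2^2\,\nu2^{-\ell}(1+G^{-1/2})^\ell$ for every $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_i$ act as $H$ on the $i$th tensor factor and as the identity on the others, and let $Z=\sum_{i=1}^\ell(I-H_i)/2$. The $2^\ell$ projectors $\bigotimes_{i=1}^\ell\frac12(I\pm H)$ are mutually orthogonal and sum to $I$. Each has rank $2^{-\ell}N$ and diagonal entries at most $2^{-\ell}(1+G^{-1/2})^\ell$. On the range of one with $z$ minus signs, $Z$ acts as $z$ and $U$ acts as $(-1)^z$.

Let $\Pi$ be the sum of the $\nu$ projectors with $z\notin W$, and let $S=f(Z)$. Part (b) is immediate. The binomial theorem gives $f(z)=(-1)^z$ on $W$, which proves (a). An entry of $Z$ vanishes unless its two indices differ in at most one position, and $f$ has degree at most $w$. This proves (c). Part (d) follows from the spectral theorem and $S^2\preceq I+\|S\|_2^2\,\Pi$.
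\end{proof}

\noindent\textbf{Stacking.} Suppose that $(S_v,U_v,\Pi_v)$, $v=1,\dots,R$, are matrices of order $n$ satisfying (a), with $S_v$ symmetric and $\rank\Pi_v\le n/(2R)$. For diagonal sign matrices $D_v$, set
\begin{equation}\label{eq:stack}
B=[S_1D_1;\dots;S_RD_R],\qquad \Phi=[U_1D_1;\dots;U_RD_R],\qquad \mathcal K=\bigcap_{v=1}^R\ker(\Pi_vD_v).
\end{equation}
Then $\dim\mathcal K\ge n/2$. For $y\in\mathcal K$ we have $B^TBy=\sum_vD_vS_v^2D_vy=Ry$ and $By=\Phi y$. Hence~\eqref{eq:spread} holds as soon as every set of at most $b$ rows of $\Phi$ has a Gram matrix of norm at most $2$. We first achieve this with the mutually unbiased bases of Wocjan and Beth~\cite{WB}.

\begin{lemma}\label{lem:stack}
Let $S$ be as in Lemma~\ref{lem:sparse}, with at most $a_0$ nonzeros per column, and let $R$ be an integer with $1\le R\le2^{\ell-1}/\nu$. There is an $(N^2,Ra_0,N,R)$-spreading matrix $B$ with
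\[
\|B\|_2\le\|S\|_2+\sqrt R\,\max_x\|Se_x\| .
\]
\end{lemma}

\begin{proof}
Identify the index set of $S$ with the finite field $\mathbb F_N$, and index $\R^{N^2}$ by the plane $\mathbb F_N^2$. Since $R\le N$, we may label the $R$ copies by distinct slopes $v\in\mathbb F_N$. The lines $\{(x,vx+u):x\in\mathbb F_N\}$, $u\in\mathbb F_N$, partition the plane. Let $S_v,U_v,\Pi_v$ act as $S,U,\Pi$ on each of these lines, parametrized by $x$. They satisfy (a), and $\rank\Pi_v=\nu2^{-\ell}N^2\le N^2/(2R)$. Define $B$ and $\Phi$ by~\eqref{eq:stack}. Each column of $B$ has at most $Ra_0$ nonzeros.

Rows of $\Phi$ with the same slope are orthonormal. Rows with different slopes are supported on lines that meet in one point, so their inner product is $\pm1/N$. By Gershgorin's theorem, the Gram matrix of at most $N$ rows has norm at most $2$. Thus $B$ is spreading for every choice of signs.

Now choose all the signs independently and uniformly. The columns $\xi_i$ of $B$ are independent, and $\|\xi_i\|^2\le R\max_x\|Se_x\|^2$. The matrix $\sum_i\mathbb E\,\xi_i\xi_i^T$ is block diagonal with blocks $S_v^2\preceq\|S\|_2^2I$. By~\eqref{eq:mss}, some choice of signs gives the stated norm bound.
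\end{proof}

For the main theorem we interpolate at every eigenvalue of $Z$ except one.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Proposition~\ref{prop:upper}, since $\eta(E,k)\le\eta(E,s)\le\delta g$.

For the lower bound, let $R=2^{\ell-1}$ be the power of two with
\[
\frac1{16\delta}<R\le\frac1{8\delta},
\]
and let $G$ be the least power of two with $G\ge4LR\ell$. Since $\ell\le R$, we have $4\ell^2\le G\le 8LR^2\le L/(8\delta^2)$. In particular, $(1+G^{-1/2})^\ell\le e^{1/2}<2$.

Apply Lemma~\ref{lem:sparse} with $W=\{1,\dots,\ell\}$. Then $\nu=1$, $w=\ell-1$ and $f(0)=-\sum_{i<\ell}2^i=1-2^\ell$. Explicitly,
\[
S=H^{\otimes\ell}-(I+H)^{\otimes\ell}.
\]
By (d),
\[
\|S\|_2=2^\ell-1\le2R,\qquad \|Se_x\|^2\le1+(2^\ell-1)^2\,2^{1-\ell}\le2^{\ell+1}=4R .
\]
By (c), the indices of a nonzero entry agree in at least one position, so we may take $a_0=\ell N/G$. Then $Ra_0\le N/(4L)$, and Lemma~\ref{lem:stack} gives an $(N^2,N/(4L),N,R)$-spreading matrix with $\|B\|_2\le4R$.

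It remains to check~\eqref{eq:conditions}. We have $b/(4a)=L$ and $\delta\le1/(8R)\le1/(2\|B\|_2)$. Since $\ell\le\log_2(1/\delta)$,
\[
2N^2\le(2G)^{2\ell}\le(L/\delta^2)^{2\log_2(1/\delta)}\le\min\{m,k\}.
\]
Lemma~\ref{lem:pair} now gives $\Risk\ge Rm\delta^2/8\ge m\delta/128$, using instances with the prescribed eigenvalues.
\end{proof}

Omitting a small fraction of the interpolation points allows $G$ to stay constant.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Choose $\alpha\in(0,1/2)$ such that $h=h(\alpha)$ satisfies $(1-h)/(1+2h)>1-\epsilon$. Fix a power of two $G$ with $G^\alpha\ge32$ and $1+G^{-1/2}\le2^h$. Let $\ell$ be the largest integer with $2^{(1+2h)\ell+2}\le1/\delta$, and put
\[
V=2^{h\ell},\qquad R=\lfloor2^{\ell-1}/V\rfloor .
\]
As $\delta\to0$, $R$ has order $\delta^{-(1-h)/(1+2h)}$. Hence $R\ge8\delta^{\epsilon-1}$ for small $\delta$.

Apply Lemma~\ref{lem:sparse} with $z_0=\lfloor\alpha\ell\rfloor+1$ and $w=\ell-z_0\le(1-\alpha)\ell$. Then $\nu\le V$. For $z=z_0-u$ with $1\le u\le z_0$, and for $i\le w$,
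\[
\left|\binom{z-z_0}{i}\right|=\binom{u+i-1}{u-1}\le\binom{\ell}{u-1}\le V .
\]
Thus $\|S\|_2\le2^\ell V$ by~\eqref{eq:f}, and (d) gives $\|Se_x\|^2\le1+2^\ell V^4\le2^{\ell+1}V^4$. By (c) we may take $a_0=2^\ell G^w\le16^{-\ell}N$. Then $Ra_0\le8^{-\ell}N\le N/(4L)$ for small $\delta$.

Lemma~\ref{lem:stack} gives an $(N^2,N/(4L),N,R)$-spreading matrix with $\|B\|_2\le2^{\ell+1}V^2\le1/(2\delta)$. Also $2N^2\le\delta^{-C}$ for $C=1+2\log_2G$. By Lemma~\ref{lem:pair}, $\Risk\ge Rm\delta^2/8\ge m\delta^{1+\epsilon}$.
\end{proof}

\begin{remark}
The leading eigenvalues need not be exactly equal. Apply Lemma~\ref{lem:pair} with $\delta/2$, keep $A$ fixed, and perturb the leading eigenvalues of $\bar A_\pm$ slightly so that they become distinct. The pairs remain $(s,\delta)$-instances, and the lower bound drops by a factor of $4$. We make no claim for well-separated leading eigenvalues.
\end{remark}

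\section{Lower Bound with Larger Submatrices}\label{sec:larger}
Proposition~\ref{prop:upper} gives $\Risk(m,k,2mk,\delta)\le4m\delta^2$. This treats the eigenvectors as if they shared one support of size $mk$, and one might expect a much smaller $s$ to suffice. For $m\le k$, the next theorem shows that the exponent of $m$ in $s=2mk$ cannot be lowered.

\begin{theorem}\label{thm:order}
For every $\epsilon\in(0,1)$ there are $c>0$ and $\mu_0$ with the following property. If $\mu=\min\{m,k\}\ge\mu_0$, $s\le\mu^{1-\epsilon}k$ and $0<\delta\le\mu^{-\epsilon}$, then
\[
\Risk(m,k,s,\delta)\ge\mu^c\,m\delta^2 .
\]
\end{theorem}

Lemma~\ref{lem:stack} controls only $b=\sqrt n$ rows. To control more, we use an estimate of Rudelson and Vershynin. Let $U$ be an orthogonal matrix of order $n$ with entries $\pm n^{-1/2}$, and let $D$ be diagonal with independent uniform signs. Applying~\cite[Lemma 3.5]{RV} to the columns of $\sqrt n\,U$ gives an absolute constant $C_0$ such that
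\begin{equation}\label{eq:rv}
\mathbb E\,\eta(UDU^T,b)\le C_0\sqrt{b/n}\,\log^2n\qquad(2\le b\le n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Choose $\alpha\in(0,1/4)$ with $2\alpha+2h(\alpha)\le\epsilon/2$. Then $\alpha^2\le\epsilon/16$. All estimates below are for sufficiently large $\mu$. Take $G=2$, let $n=N=2^\ell$ satisfy $\mu/4<n\le\mu/2$, and put
\[
R=\lfloor n^{\alpha^2}\rfloor,\qquad b=\lfloor n^{1-5\alpha^2}\rfloor,\qquad a=n^{9\epsilon/16}.
\]

Apply Lemma~\ref{lem:sparse} with $W=\{z\in\mathbb Z:|z-\ell/2|\le\alpha\ell\}$, so that $w\le2\alpha\ell$. Hoeffding's inequality gives $\nu2^{-\ell}\le2e^{-2\alpha^2\ell}\le1/(2R)$. For $0\le z\le\ell$ and $i\le w$ we have $|\binom{z-z_0}{i}|\le\binom{2\ell}{i}$. By (c) and (d), both $\|S\|_2$ and the number of nonzeros in a column of $S$ are therefore at most
\[
2^w\sum_{i\le2\alpha\ell}\binom{2\ell}{i}\le n^{2\alpha+2h(\alpha)}\le n^{\epsilon/2}.
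\]
Use~\eqref{eq:stack} with $(S_v,U_v,\Pi_v)=(S,U,\Pi)$ for every $v$. Then $\|B\|_2$ and the number of nonzeros in a column of $B$ are at most $Rn^{\epsilon/2}\le a$.

Consider the Gram matrix of at most $b$ rows of $\Phi$, partitioned according to $v$. Its diagonal blocks are identities. Its $(v,v')$ block lies inside a principal submatrix of $UD_vD_{v'}U^T$ of order at most $b$. Its norm is thus at most
\[
1+\sum_{v\ne v'}\eta(UD_vD_{v'}U^T,b).
\]
If the signs are independent and uniform, then so are the diagonal entries of each product $D_vD_{v'}$ with $v\ne v'$. By~\eqref{eq:rv}, the sum has expectation at most $C_0n^{-\alpha^2/2}\log^2n\le1$. Hence some choice of signs makes $B$ an $(n,a,b,R)$-spreading matrix.

Finally, $b/(4a)\ge n^{1-7\epsilon/8}/8\ge\mu^{1-\epsilon}$ and $2\|B\|_2\le2a\le\mu^\epsilon$, so~\eqref{eq:conditions} holds. Lemma~\ref{lem:pair} gives $\Risk\ge Rm\delta^2/8\ge\mu^{\alpha^2/2}m\delta^2$.
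\end{proof}

\section{Relations to Existing Results}\label{sec:relations}
Convergence theorems for truncated iterations usually assume a good initial subspace. The two subspaces in our construction are close in every direction, so this assumption does not avoid the lower bound.

\begin{corollary}\label{cor:iteration}
Fix $L\ge1$, $\gamma\in(0,1)$, $\beta>1/2$ and $C,\theta_0>0$. No deterministic method that computes iterates $Q_t$ from $A$ and $Q_0$ can guarantee
\[
\limsup_{t\to\infty}\|\sin\Theta(P,Q_t)\|_F\le C\sqrt m\,\delta^{\beta}
\]
for all $m,k,p$, all $0<\delta\le\theta_0$, all $(Lk,\delta)$-instances with $\lambda_1=\lambda_m=1$ and $\lambda_{m+1}=\gamma$, and all $Q_0\in\mathcal V_k$ with $\|\sin\Theta(P,Q_0)\|_2\le\theta_0$.
\end{corollary}

\begin{proof}
Take the two instances from the proof of Theorem~\ref{thm:main}. By~\eqref{eq:distance},
\[
\|\sin\Theta(P_+,P_-)\|_2^2\le\delta/4,\qquad\|\sin\Theta(P_+,P_-)\|_F^2\ge m\delta/32 .
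\]
For small $\delta$, the start $Q_0=P_+$ is admissible for both instances, and the iterates are the same for both. The guarantee and the triangle inequality would give $\sqrt{\delta/32}\le2C\delta^\beta$. This is false for small $\delta$.
\end{proof}

The corollary covers both algorithms of~\cite{LA} with any truncation schedule, iterative thresholding~\cite{Ma}, and the Truncated Power Method with deflation. (When an output is not orthonormal, we measure the error of its span.) In particular, a term of the form $m\rho(E,K)$, as in~\cite{LA}, cannot be replaced by $O(m\,\eta(E,Lk)^{r})$ for any $r>1$. The restriction to $\eta$ matters: by Proposition~\ref{prop:upper}, the estimator~\eqref{eq:estimator} does achieve the second power of $\rho(E,k)$.

The column-sparse lower bound of Vu and Lei~\cite[Theorem 3.5]{VL}, and the matching upper bound that they conjectured, concern sampling noise. For a fixed spectrum and up to logarithmic factors, their rate corresponds to $m\delta^2$, where $\delta g$ is the usual high-probability bound on $\eta(E,k)$. Our perturbations are adversarial, so Theorem~\ref{thm:main} does not contradict that rate. It shows that the rate cannot be deduced from a bound on $\eta(E,O(k))$ alone.

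That a Hadamard matrix is a sparse matrix plus one of small rank is the theorem of Alman and Williams~\cite{AW}, extended to general Kronecker products by Alman~\cite{Alman} and Kivva~\cite{Kivva}. We claim no new rigidity bound. What our application needs in addition is control of the spectral norm, $\|B\|_2=O(R)$, and the exactly orthonormal completion in Lemma~\ref{lem:pair}.

\section{Conclusions}
For sufficiently large $m$ and $k$, we have determined up to absolute constants how well a column-sparse eigenspace can be recovered when only $\eta(E,O(k))$ is controlled. The squared error is linear in the perturbation, although it is quadratic for a single eigenvector. For large $m\le k$, restoring the quadratic bound with an absolute constant requires submatrices of nearly the order $mk$.

Two questions remain. For $s=k$ and $\delta\to0$, the largest value of $\Risk/(m\delta^2)$ over $m$ lies between $k^c$ and $4k$ for large $k$, and we do not know the correct exponent. Also, our upper bounds use the exact solution of~\eqref{eq:estimator}. We have not shown that an efficient iteration attains the optimal order $m\delta$ from a good initial subspace.

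\section*{Appendix}
\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Write $Q=\hat Q$, $d=\|\sin\Theta(P,Q)\|_F$ and $M=QQ^T-PP^T$, so that $\|M\|_F=\sqrt2\,d$. Extend the columns of $P$ to an orthonormal eigenbasis $u_1,\dots,u_p$ of $\bar A$, and let $w_i=\|Q^Tu_i\|^2\in[0,1]$. Then $\sum_{i\le m}(1-w_i)=\sum_{i>m}w_i=d^2$, and
\[
-\langle\bar A,M\rangle=\sum_{i\le m}\lambda_i(1-w_i)-\sum_{i>m}\lambda_iw_i\ge gd^2 .
\]
Optimality of $Q$ gives $\langle A,M\rangle\ge0$. Therefore
\begin{equation}\tag{A.1}\label{eq:basic}
gd^2\le\langle E,M\rangle .
\end{equation}
We bound the right-hand side in four ways.

First, $M$ is a signed sum of $2m$ matrices $xx^T$ with $\|x\|=1$ and $\|x\|_0\le k$. Hence $\langle E,M\rangle\le2m\,\eta(E,k)$.

Second, let $F_1,\dots,F_{2m}$ be the supports of the columns of $P$ and $Q$. Assign each nonzero entry of $M$ to the first square $F_i\times F_i$ that contains it. This writes $M=\sum_iM_i$, where $M_i$ is supported on $F_i\times F_i$ and $\sum_i\|M_i\|_F^2=2d^2$. Consequently
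\[
\langle E,M\rangle\le\eta(E,k)\sum_i\|M_i\|_*\le\eta(E,k)\sqrt k\sum_i\|M_i\|_F\le2\sqrt{mk}\,\eta(E,k)\,d .
\]

Third, $M$ has rank at most $2m$ and is supported on a principal submatrix of order at most $2mk$. Hence $\langle E,M\rangle\le\eta(E,2mk)\|M\|_*\le2\sqrt m\,\eta(E,2mk)\,d$.

Fourth, $M=(I-PP^T)QQ^T-PP^T(I-QQ^T)$, and $E$ is symmetric. Since $\|EQ\|_F$ and $\|EP\|_F$ are at most $\sqrt m\,\rho(E,k)$,
\[
\langle E,M\rangle=\langle EQ,(I-PP^T)Q\rangle-\langle EP,(I-QQ^T)P\rangle\le2\sqrt m\,\rho(E,k)\,d .
\]
Substituting these estimates into~\eqref{eq:basic} gives the four bounds.
\end{proof}

\end{document}
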